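\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Exact Power Limits for Detecting Faint Caustic Pulses in Photon Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much power the event weighted score tests of Bickel, Kleijn and Rice leave unused when a faint source has a known light curve with caustic (inverse square root) peaks. The results are limits as the observation time $T$ grows, with constant sensitivity and a known, bounded ratio of source to background densities. They involve a signal strength $s$, proportional to $T$ times the squared source fraction. For one explicit light curve, with known frequency and unknown phase, the greatest power of any level $\alpha$ test tends to
$\Gamma(1-s)^{-1}\int_0^{-\log(1-\alpha)}y^{-s}e^{-y}dy$ if $s<1$, and to one if $s\ge1$. For every caustic light curve the threshold for detection with vanishing errors is $s=1$. It rises to $3$ if the frequency is searched over a fixed band, and to $6$ if the drift is also searched over a fixed range. By contrast, the best score test with chi-square calibration, and with weights that no single photon dominates, needs $s\sim\ell/\log\ell$ when $\ell=\log(1/\alpha)\to\infty$ and $\ell=O(\log T)$. Its loss is therefore unbounded.
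\end{abstract}

\section{Introduction}

A telescope records photons at times $t_j\in[0,T]$, each with a mark $z_j$ such as its energy and direction, and we ask whether a source in the field is pulsed. Bickel, Kleijn and Rice (2008), henceforth BKR, model these data as a Poisson process. For constant sensitivity its rate is
\begin{equation}\label{model}
\mu\big[(1-\theta)f_B(z)+\theta f_S(z)\,\nu(\phi(t)+\tau)\big].
\end{equation}
Here $\theta$ is the source fraction, $f_S$ and $f_B$ are the mark densities of source and background, $\phi(t)=ft+\dot ft^2/2$, and $\tau$ is an unknown phase. With $e(x)=e^{2\pi ix}$, the light curve is the periodic density $\nu(x)=1+\sum_{n\ne0}\gamma_ne(nx)$. The null hypothesis is $\nu=1$.

BKR weight each photon by the probability that it came from the source,
\[
w(z)=\theta f_S(z)/f_Z(z),\qquad f_Z=(1-\theta)f_B+\theta f_S,
\]
and form the sums $A_n=\sum_jw(z_j)e(n\phi(t_j))$. Their statistic $Q_T$ is a multiple of $\sum_{n\ge1}a_n|A_n|^2$, for a template $a_n\ge0$. Its signal to noise ratio is largest when $a_n\propto|\gamma_n|^2$, and is then proportional to $I(\sum|\gamma_n|^4)^{1/2}$, where
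\[
I=\mu T\int w^2f_Z\,dz=\theta^2\mu T\,\mathcal E(w)
\]
and $\mathcal E$ is their efficiency of a weight function. This compares the score tests with one another. Our aim is to compare them with all tests.

We do so for pulses of a physically motivated form. The peaks of gamma-ray pulsars are often attributed to caustics (Morini, 1983; Dyks and Rudak, 2003). If emission is spread smoothly along a curve on which the observed phase has a nondegenerate extremum, the light curve has a one-sided inverse square root singularity. We therefore call a density $\nu$ a \emph{caustic light curve} if
\begin{equation}\label{caustic}
\nu(x)=\sum_{r=1}^{r_0}b_r\{\sigma_r(x-x_r)\}^{-1/2}+g(x).
\end{equation}
The braces denote the fractional part, $r_0\ge1$, $b_r>0$, $\sigma_r=\pm1$, the pairs $(x_r,\sigma_r)$ with $x_r\in[0,1)$ are distinct, and $g$ has bounded variation. We measure the signal by
\[
s=BI,\qquad B=\tfrac12\sum_rb_r^2 .
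\]
For these curves $\sum|\gamma_n|^4<\infty$, so the signal to noise ratio of $Q_T$ stays bounded at fixed $s$. We show that both error probabilities of the best test nevertheless tend to zero once $s\ge1$, if the frequency is known. For one curve we find the entire limiting power function in closed form. We also find the sharp thresholds for blind searches, and the sharp threshold for the score tests under their chi-square calibration.

The optimality known for $Q_T$ is local: Beran (1969) treats the unweighted statistic as the amplitude tends to zero. Kerr (2011) carried the weights over to the $Z_m^2$ test of Buccheri et al.~(1983) and the $H$-test of de Jager et al.~(1989), and Bruel (2019) extended them to sources of unknown spectrum. These statistics all depend on the $A_n$ through $|A_n|^2$. Averaging the likelihood over phase is familiar from Gregory and Loredo (1992), and Chan and Walther (2013) give thresholds for scans and averaged likelihood ratios against rectangular signals in Gaussian noise. Dachian (2011) studies singular Poisson intensities, but estimates the location of a singularity of fixed amplitude. To our knowledge, neither the power function nor the thresholds given here have been obtained before for the model (\ref{model}).

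We borrow heavily from the theory of Gaussian multiplicative chaos, whose phase transition is due to Kahane (1985). Shamov (2016) identifies the mass of a chaos with the likelihood ratio of a randomly shifted Gaussian vector. The law of that mass on the circle was conjectured by Fyodorov and Bouchaud (2008) and proved by Remy (2020). Chaos limits for other non-Gaussian fields appear in Lambert et al.~(2018). What has to be shown here is that the photons hold no information beyond the Gaussian limit of the $A_n$. This is not automatic, since the Fisher information is infinite and the source outshines the background close to a caustic.

Section 2 describes the likelihood ratio test and its null distribution. Section 3 gives the results on power, and Section 4 works through an example. The proofs are in the Appendix.

\section{Likelihood ratio test}

Throughout, $\nu$ is a caustic light curve and $h=\nu-1$. The quantities $\mu,f_S,f_B,\nu$ are fixed and known, and $f_S/f_B$ is bounded. We let $T\to\infty$. Except in Theorem \ref{score}, the known fraction $\theta=\theta_T$ is chosen so that $s>0$ is constant, which makes $\theta$ of order $T^{-1/2}$. By \emph{known frequency} we mean that $\phi(t)=ft$ is given and $T$ is a whole number of periods.

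At known frequency, the likelihood ratio averaged over phase is
\[
L_T=\int_0^1\prod_j\big[1+w(z_j)h(ft_j+\tau)\big]\,d\tau .
\]
It has a counterpart that uses only the weighted sums of BKR:
\begin{equation}\label{YT}
Y_{T,m}=\int_0^1\exp\Big(S_m(\tau)-I\sum_{n=1}^m|\gamma_n|^2\Big)d\tau,\qquad
S_m(\tau)=2\,\mathrm{Re}\sum_{n=1}^m\gamma_nA_ne(n\tau).
\end{equation}
Here $S_m$ is the score, cut off after $m$ harmonics. BKR integrate its square, whereas (\ref{YT}) integrates its exponential. Both $L_T$ and $Y_{T,m}$ are unchanged by a rotation of the phases, so the power of a test based on either does not depend on $\tau$.

Let $\xi_1,\xi_2,\ldots$ be independent standard complex normal variables, with $E|\xi_n|^2=1$. Define $Y_m$ by putting $\sqrt I\xi_n$ in place of $A_n$ in (\ref{YT}). This is a positive martingale, and we call its limit $Y$.

\begin{theorem}\label{null}
Suppose that the frequency is known, and let $m_T\to\infty$ sufficiently slowly.
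\begin{enumerate}
\item[(a)] If $s<1$, then under the null hypothesis $L_T$ is uniformly integrable and converges in distribution to $Y$, and $L_T-Y_{T,m_T}\to0$ in probability.
\item[(b)] If $s\ge1$, both error probabilities of the test that rejects when $Y_{T,m_T}>1$ tend to zero.
\end{enumerate}
\end{theorem}

The law of $Y$ is explicit for the light curve
\begin{equation}\label{hurwitz}
\nu(x)=1+b\,\zeta(\tfrac12,x),\qquad0<x\le1,\quad0<b\le\tfrac23,
\end{equation}
where $\zeta$ is the Hurwitz zeta function. The function $\zeta(\frac12,x)$ differs from $x^{-1/2}$ by a smooth function, integrates to zero, and decreases to $-1.46\ldots$ at $x=1$. Thus (\ref{hurwitz}) is a single caustic followed by a decaying tail. Hurwitz's Fourier series gives $|\gamma_n|^2=b^2/2n$, so that $I|\gamma_n|^2=s/n$ for every $n\ge1$. The limiting score then has covariance $-2s\log|e(\tau)-e(\tau')|$.

For this covariance and $0<s<1$, the martingale $Y_m$ converges in $L^1$ to the total mass of the corresponding chaos (Berestycki, 2017; Shamov, 2016, Corollary 18). The Fyodorov--Bouchaud formula (Remy, 2020, Theorem 1.1, with $\gamma^2/4=s$) states that
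\begin{equation}\label{FB}
Y\overset{d}{=}\mathsf E^{-s}/\Gamma(1-s),
\end{equation}
where $\mathsf E$ is a standard exponential variable.

\section{Power}

Let $\beta_T(\alpha)$ be the supremum, over all tests of level $\alpha$, of the least power over the unknown parameters. The tests may use the times and marks in any way.

\begin{theorem}\label{envelope}
Suppose that the frequency is known and $0<\alpha<1$. If $s\ge1$, then $\beta_T(\alpha)\to1$. If $s<1$, then
\begin{equation}\label{general}
\beta_T(\alpha)\to\min_{c\ge0}\,[c\alpha+E(Y-c)_+],
\end{equation}
a limit which tends to zero with $\alpha$. For the light curve (\ref{hurwitz}) and $s<1$,
\begin{equation}\label{exact}
\beta_T(\alpha)\to\frac1{\Gamma(1-s)}\int_0^{x_\alpha}y^{-s}e^{-y}\,dy,\qquad x_\alpha=-\log(1-\alpha).
\end{equation}
In that case the test $Y_{T,m_T}>x_\alpha^{-s}/\Gamma(1-s)$ has limiting level $\alpha$ and limiting power (\ref{exact}).
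\end{theorem}

We turn to the score tests. Allow any template $a\ne0$ with finitely many nonzero terms, and any weight function $W$ with
\begin{equation}\label{weights}
\sup W^2=o(T)\int W^2f_Z\,dz .
\end{equation}
Both may change with $T$, and the number of harmonics may grow at any rate. Condition (\ref{weights}) prevents a single photon from dominating $\sum_jW(z_j)^2$. Form $A_n$ with the weights $W$. With the chi-square calibration of BKR, the test of nominal level $\alpha$ rejects when
\begin{equation}\label{Q}
\sum_{n\ge1}a_n\Big(\frac{|A_n|^2}{\sum_jW(z_j)^2}-1\Big)>\chi_\alpha(a).
\end{equation}
Here $\chi_\alpha(a)$ is the upper $\alpha$ quantile of $\sum a_n(\mathsf E_n-1)$, for independent standard exponential $\mathsf E_n$.

\begin{theorem}\label{score}
Suppose that the frequency is known, that $\ell=\log(1/\alpha_T)\to\infty$ with $\ell=O(\log T)$, and that $s=s_T$ satisfies $s_T(\log\ell)/\ell\to c_0<\infty$.
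\begin{enumerate}
\item[(a)] If $c_0<1$, the power of (\ref{Q}) at nominal level $\alpha_T$ tends to zero, for every sequence of templates and of weights satisfying (\ref{weights}).
\item[(b)] If $c_0>1$, it tends to one for $W=w$ and the $Z_m^2$ template $a_n=1_{n\le m}$, with $m=\lceil\ell/\log\ell\rceil$.
\end{enumerate}
\end{theorem}

By a union bound, part (a) also covers any test that rejects when one of a fixed number of such tests does. Examples are the weighted $H$-test with its usual 20 harmonics, and the maximum over the templates of known pulsars that BKR suggest.

Our last result treats small levels and blind searches together. Let $k$ be the number of unknown spin parameters:
\begin{itemize}
\item $k=0$: the frequency is known;
\item $k=1$: $\dot f=0$, and $f$ ranges over a fixed compact interval in $(0,\infty)$;
\item $k=2$: $(f,\dot f)$ ranges over a fixed compact rectangle in $(0,\infty)^2$.
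\end{itemize}
The interval and rectangle have nonempty interior. Spin-down corresponds to running time backwards from the end of the observation. Put $s_0=1$, $s_1=3$ and $s_2=6$.

\begin{theorem}\label{search}
Let $\alpha_T=T^{-\kappa+o(1)}$ with $\kappa\ge0$ and $k+\kappa>0$. If $s>s_k+\kappa$, then $\beta_T(\alpha_T)\to1$. If $s<s_k+\kappa$, then $\beta_T(\alpha_T)\le\alpha_T+o(1)$.
\end{theorem}

The test in the first assertion maximizes the weighted score over a grid. Thus a blind search at a fixed level succeeds with $\theta$ of order $T^{-1/2}$, and the number of trials costs no logarithmic factor.

At known frequency and level $T^{-\kappa}$, $\kappa>0$, Theorems \ref{score} and \ref{search} show that the signal strength needed by the best score test exceeds that needed by the best test by a factor asymptotic to
\[
\frac{\kappa}{1+\kappa}\cdot\frac{\log T}{\log\log T}.
\]

\section{Examples}

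We take the light curve (\ref{hurwitz}) at known frequency. Table 1 gives some values of (\ref{exact}).

\begin{table}[ht]
\caption{Greatest limiting power of any test.}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$s$ & 0.25 & 0.5 & 0.75 & 0.9 & 1\\ \hline
$\alpha=0.05$ & 0.115 & 0.251 & 0.520 & 0.777 & 1\\ \hline
$\alpha=0.001$ & 0.006 & 0.036 & 0.196 & 0.527 & 1\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Template}

The matched template is $a_n=1/n$. Cut it off at $m$, and let first $T$ and then $m$ tend to infinity. The left side of (\ref{Q}), plus Euler's constant $\gamma_{\rm E}$, converges in distribution to
\[
V=\gamma_{\rm E}+\sum_{n\ge1}\frac{|\xi_n+\sqrt{s/n}|^2-1}{n}.
\]
By the product formula for the gamma function,
\[
Ee^{\lambda V}=\Gamma(1-\lambda)\exp\Big(s\sum_{n\ge1}\frac{\lambda}{n(n-\lambda)}\Big),\qquad\lambda<1 .
\]
Under the null hypothesis $V$ is therefore distributed as $-\log\mathsf E$, and the critical value is $-\log x_\alpha$. Markov's inequality with $\lambda=1/2$ bounds the power by $4^s\sqrt{\pi x_\alpha}$. At $s=1$ and $\alpha=10^{-6}$, the matched score test has limiting power below $0.008$, while the best test has limiting power one.

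\subsection{Phases of the harmonics}

Other ways of combining the $|A_n|$ do not close the gap in the Gaussian limit. The likelihood ratio of the $n$th modulus is that of a normal shift of length $\sqrt{s/n}$, averaged over its direction. Its second moment is $\int_0^1\exp((2s/n)\cos2\pi x)\,dx\le e^{s^2/n^2}$. The moduli are independent, so by the Cauchy--Schwarz inequality any level $\alpha$ test based on them has power at most $\sqrt\alpha\,e^{\pi^2s^2/12}$. The transition at $s=1$ thus depends on the relative phases of the harmonics.

\section{Conclusion and Discussion}

The construction of BKR has two steps, weighting the photons and eliminating the phase. For caustic pulses the first loses nothing in the limits studied here: the power (\ref{exact}) and all our thresholds for the best test are reached by statistics built from the weighted sums $A_n$, and the marks matter only through $\mathcal E(w)$. The second step, averaging the squared score, loses an unbounded factor at small levels.

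The results are asymptotic, and the information grows only logarithmically with the number of harmonics. For (\ref{hurwitz}) with $s=1$, the first 100 harmonics separate the hypotheses by $3.2$ standard deviations even if the phase is known. Real peaks are rounded and timing solutions are imperfect, so the limits at small $\alpha$ are not forecasts for a given instrument. We have also assumed a known light curve and ignored the cost of computation. The boundary case $s=s_k+\kappa$ of Theorem \ref{search} is left open.

\section{Appendix}

\subsection{Preliminaries}

The letters $C,c$ denote positive constants that do not depend on $T$ or $m$. We write $c_p=p(p-1)/2$ and $w_*=\sup w$. Since $\int wf_Z=\theta$ and $f_S/f_B$ is bounded,
\[
\theta\le(I/\mu T)^{1/2},\qquad w_*\le C\theta .
\]

\emph{Fourier coefficients.} From (\ref{caustic}), for $n\ge1$,
\[
\gamma_n=(2n)^{-1/2}\sum_rb_r\,e(-nx_r-\sigma_r/8)+O(1/n).
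\]
In $|\gamma_n|^2$ the diagonal terms give $B/n$, and the remainder contributes $O(n^{-3/2})$. Cross terms with $x_r=x_{r'}$ vanish, because their phases differ by $\pi/2$. For the other cross terms, the partial sums of $\sum e(ny)/n$ are uniformly bounded when $y$ stays away from the integers. Hence for some $\delta>0$,
\begin{equation}\label{fourier}
|\gamma_n|^2\le\frac Cn,\qquad
\sum_{n=1}^m|\gamma_n|^2\cos2\pi ny=B\sum_{n=1}^m\frac{\cos2\pi ny}{n}+O(1),
\end{equation}
uniformly in $m$ and $|y|\le\delta$. Also $h\in L^q$ for every $q<2$.

\emph{Phases.} Put $x=t/T$ and write the phase as $\phi_\omega(x)=\omega_0+\omega_1x+\omega_2x^2$, where $\omega=(\tau,fT,\dot fT^2/2)$. If $x$ is uniform on $[0,1]$, the density of $\phi_\omega(x)$ is monotone on its range and at most $C/T$. Its density modulo one is therefore $1+O(1/T)$, uniformly.

\emph{Smoothing.} Let $\tilde h$ be the Fej\'er mean of $h$ of order $m$, with coefficients $\tilde\gamma_n=(1-|n|/m)_+\gamma_n$. Then $\tilde h\ge-1$ and $\|\tilde h\|_{3/2}\le\|h\|_{3/2}$. Since $\|h(\cdot+y)-h\|_1\le C|y|^{1/2}$, we have $\|\tilde h-h\|_1\le Cm^{-1/2}$. The total variation distance between two Poisson processes is at most the $L^1$ distance between their rates. So replacing $h$ by $\tilde h$ moves each alternative by at most
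\begin{equation}\label{TV}
C\theta Tm^{-1/2}.
\end{equation}

\emph{Gaussian comparisons.} Let $X$ be a continuous centered Gaussian field on a compact set carrying a finite measure $\pi$. Put $Z(X)=\int\exp(X-\frac12\mathrm{Var}\,X)\,d\pi$. We use the inequality of Kahane (1985) in the following form. If the covariance of $X$ is everywhere at most that of $X'$ plus a constant $C\ge0$, then
\begin{equation}\label{kahane}
EZ(X)^p\le e^{c_pC}EZ(X')^p\quad(p>1),
\end{equation}
and the inequality is reversed for $0<p<1$. Also, by Jensen's inequality, adding an independent centered Gaussian field to $X$ cannot decrease $EZ^p$ for $p>1$, nor increase it for $0<p<1$.

The next lemma compares a Poisson likelihood ratio with a Gaussian one, without any loss that depends on the height of the peaks. Its proof adapts Kahane's interpolation. The two derivatives in it are analogues of the formulas of Guo, Shamai and Verd\'u (2005, 2008) for mutual information.

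\begin{lemma}\label{compare}
Let $\{x_j\}$ be a Poisson process with finite intensity measure $\Lambda$. Let $g_\omega$ be a jointly measurable, uniformly bounded family of functions with $g_\omega\ge-w$, where $0\le w\le w_*<1$. For a probability measure $\pi$ put
\[
L=\int e^{-\int g_\omega d\Lambda}\prod_j(1+g_\omega(x_j))\,\pi(d\omega).
\]
Let $X$ be a Gaussian field as above with covariance $\int g_\omega g_{\omega'}d\Lambda$. Then for $1<p<2$,
\[
EL^p\le\exp\Big(c_p\int w^3d\Lambda\Big)\,EZ(X)^p .
\]
\end{lemma}

\begin{proof}
Both $L$ and $Z(X)$ are $L^2$ limits of averages over an independent sample from $\pi$, so we may assume that $\pi$ has finite support. Let $L_\omega(\lambda)$ be the integrand of $L$ when $\Lambda$ is replaced by $\lambda\Lambda$. Independently, let $G_\omega(\lambda')$ be the integrand of $Z(X)$ when the covariance is multiplied by $\lambda'$. Put
\[
Z=\sum_\omega\pi_\omega L_\omega(\lambda)G_\omega(\lambda'),\qquad
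y(x)=\frac1Z\sum_\omega\pi_\omega L_\omega(\lambda)G_\omega(\lambda')g_\omega(x)\ge-w(x),
\]
and $\Phi(\lambda,\lambda')=EZ^p$.

As $\lambda$ increases, a new point at $x$ multiplies $Z$ by $1+y(x)$, and between points $Z$ has drift $-Z\int y\,d\Lambda$. As $\lambda'$ increases, $Z$ is a continuous martingale whose quadratic variation grows at rate $Z^2\int y^2d\Lambda$. The function $y$ is bounded and $Z$ has moments of all orders, so $\Phi$ has the continuous partial derivatives
\[
\partial_\lambda\Phi=E\Big[Z^p\int\big((1+y)^p-1-py\big)d\Lambda\Big],\qquad
\partial_{\lambda'}\Phi=c_pE\Big[Z^p\int y^2d\Lambda\Big].
\]
For $y\ge0$, Taylor's theorem gives $(1+y)^p-1-py\le c_py^2$. For $-1\le y<0$, the binomial series gives the bound $c_p(y^2+|y|^3)$, because
$\sum_{j\ge3}|\binom pj|=p-1-c_p\le c_p$. Therefore
\[
\frac d{d\lambda}\Phi(\lambda,1-\lambda)\le c_p\,\Phi(\lambda,1-\lambda)\int w^3d\Lambda .
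\]
Integrating from $0$ to $1$ proves the lemma.
\end{proof}

We apply it with $d\Lambda=\mu Tf_Z(z)\,dz\,dx$ and $g_\omega=w(z)\tilde h(\phi_\omega(x))$. Then $\int w^3d\Lambda\le Iw_*\to0$, and the covariance of $X$ is
\begin{equation}\label{R}
R(\omega,\omega')=I\int_0^1\tilde h(\phi_\omega(x))\,\tilde h(\phi_{\omega'}(x))\,dx .
\end{equation}

\subsection{Null distribution}

\begin{lemma}\label{gauss}
If $s<1$ and $1<p<1/s$, then $Y_m\to Y$ in $L^p$. If $s\ge1$, then $E\sqrt{Y_m}\to0$.
\end{lemma}

\begin{proof}
First suppose that $I|\gamma_n|^2=s/n$. For $s<1$, the claim follows from $Y_m=E(Y\mid\xi_1,\ldots,\xi_m)$ and (\ref{FB}). For $s\ge1$ and any $s'<1$, the field is distributed as that of strength $s'$ plus an independent one. So (\ref{FB}) gives
\[
\limsup_mE\sqrt{Y_m}\le\Gamma(1-s'/2)\,\Gamma(1-s')^{-1/2},
\]
which tends to zero as $s'\uparrow1$.

In general, divide the circle into finitely many arcs of length at most $\delta$. On each arc, by (\ref{fourier}), the covariance differs from the one just treated by a bounded amount, uniformly in $m$. By (\ref{kahane}) and its reverse, each arc's contribution to $Y_m$ is bounded in $L^p$ if $s<1$, and the mean of its square root tends to zero if $s\ge1$. Sum over the arcs, and recall that a martingale bounded in $L^p$ converges in $L^p$.
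\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
The $A_n$ are Poisson integrals with jumps at most $w_*\to0$. Under the null law $P_0$ they have the means and covariances of the $\sqrt I\xi_n$. Under the alternative with phase $\tau$, their means are $I\,\overline{\gamma_ne(n\tau)}$ and their covariances change by $O(w_*\|h\|_1)$. By the central limit theorem, $(A_n/\sqrt I)_{n\le m}$ converges in law to $(\xi_n)_{n\le m}$ under $P_0$, and to the corresponding shift under the alternative. The likelihood ratio of this shift, averaged over $\tau$, is $Y_m$. Thus for a bounded continuous function $F$ of the first $m$ coordinates,
\begin{equation}\label{CLT}
E_0[L_TF(A/\sqrt I)]\to E[Y_mF(\xi)].
\end{equation}

(a) Fix $1<p<\min(2,1/s)$. Apply Lemma \ref{compare} with $\tau$ uniform and a Fej\'er mean of order $m$. Since $|\tilde\gamma_n|\le|\gamma_n|$, the field defining $Y_m$ is distributed as $X$ plus an independent field. Hence $EZ(X)^p\le EY_m^p\le EY^p$. Let $m\to\infty$ at fixed $T$. By (\ref{TV}) the smoothed likelihood ratios tend to $L_T$ in $L^1$, and Fatou's lemma gives
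\begin{equation}\label{moment}
E_0L_T^p\le e^{c_pIw_*}EY^p .
\end{equation}
In particular $L_T$ is uniformly integrable.

Let $(L_\infty,\xi)$ be a limit in distribution of $(L_T,(A_n/\sqrt I)_{n\ge1})$ along a subsequence. By (\ref{CLT}) and uniform integrability, $E(L_\infty\mid\xi_1,\ldots,\xi_m)=Y_m$ for all $m$, so $E(L_\infty\mid\xi)=Y$. By (\ref{moment}), $EL_\infty^p\le EY^p$. Equality therefore holds in the conditional Jensen inequality for a strictly convex function, which forces $L_\infty=Y$. Hence $(L_T,Y_{T,m})\to(Y,Y_m)$ in distribution for every $m$. Since $Y_m\to Y$, a diagonal argument gives the claim about $m_T$.

(b) At fixed $m$, the upper limit of the sum of the two errors is at most
\[
P(Y_m\ge1)+E(Y_m;Y_m\le1)\le2E\sqrt{Y_m}.
\]
Lemma \ref{gauss} and a diagonal argument finish the proof.
\end{proof}

\subsection{Power of the best test}

\begin{proof}[Proof of Theorem \ref{envelope}]
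The case $s\ge1$ follows from Theorem \ref{null}(b). Let $s<1$. The Neyman--Pearson test based on $L_T$ maximizes the power averaged over $\tau$, and its power is constant in $\tau$. Therefore
\[
\beta_T(\alpha)=\min_{0\le c\le1/\alpha}[c\alpha+E_0(L_T-c)_+].
\]
The expression in brackets is uniformly Lipschitz in $c$ and converges for each $c$, by Theorem \ref{null}(a). This gives (\ref{general}). Taking $c=\alpha^{-1/2}$ shows that the limit vanishes with $\alpha$.

Under (\ref{FB}), the minimizing $c$ is the upper $\alpha$ quantile $x_\alpha^{-s}/\Gamma(1-s)$ of $Y$, and $\{Y>c\}=\{\mathsf E<x_\alpha\}$. The minimum is $E(Y;Y>c)$, which is (\ref{exact}). The last assertion follows from Theorem \ref{null}(a), since $Y$ has a continuous distribution.
\end{proof}

\subsection{Power of the score tests}

Write $a_*=\max a_n$ and $\|a\|^2=\sum a_n^2$.

\begin{lemma}\label{quantile}
If $\ell=\log(1/\alpha)\ge12$, then for every template
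\[
\chi_\alpha(a)\ge\max\big((\ell-6)a_*,\ c\sqrt\ell\,\|a\|\big),
\]
where $c$ is an absolute constant.
\end{lemma}

\begin{proof}
The sum $V=\sum a_n(\mathsf E_n-1)$ has $EV^2=\|a\|^2$ and $EV^4\le9\|a\|^4$. By H\"older's inequality $EV_+=\frac12E|V|\ge\|a\|/6$. The Paley--Zygmund inequality then gives
\begin{equation}\label{PZ}
P(V\ge\|a\|/12)\ge1/144>e^{-5}.
\end{equation}
The term with the largest coefficient exceeds $(\ell-6)a_*$ with probability $e^{5-\ell}$. Applying (\ref{PZ}) to the sum of the other terms proves the first bound.

The first bound implies the second unless $a_*^2<\|a\|^2/\ell$. In that case let $r=\lfloor\ell/5\rfloor$, and divide the indices greedily into $r$ blocks, each with $\sum a_n^2\ge\|a\|^2/2r$. By (\ref{PZ}) in each block, $V\ge\sqrt{r/2}\,\|a\|/12$ with probability greater than $e^{-5r}\ge\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{score}]
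Here $I=O(\ell/\log\ell)=O(\log T)$. We may take $\tau=0$ and $\int W^2f_Z=1$. By (\ref{TV}) we may replace $h$ by its Fej\'er mean of order $\lceil T^2\rceil$, for which $\|\tilde h\|_2^2=O(\log T)$. Put
\[
N=\mu T,\qquad\rho=\int Wwf_Z,\qquad\bar w=\int W^2wf_Z\le w_* .
\]
By the Cauchy--Schwarz inequality $N\rho^2\le I$, with equality when $W\propto w$.

The sum $\sum_jW(z_j)^2$ has mean $N$ and, by (\ref{weights}), variance $o(N^2)$. So the left side of (\ref{Q}) is $(1+o_P(1))U$, where
\[
U=\frac1N\sum_{i\ne j}W(z_i)W(z_j)K(ft_i-ft_j),\qquad K(y)=\sum_na_n\cos2\pi ny .
\]
Since $K$ integrates to zero, the moment formulas for a Poisson process give
\begin{align*}
EU&=N\rho^2\sum_na_n|\tilde\gamma_n|^2,\\
\mathrm{Var}\,U&=4N\rho^2\int(K*\tilde h)^2(1+\bar w\tilde h)
+2\iint K(x-y)^2(1+\bar w\tilde h(x))(1+\bar w\tilde h(y))\,dx\,dy\\
&\le4I\,\|K*\tilde h\|_6^2\,\|1+\bar w\tilde h\|_{3/2}+2\|K\|_2^2\,\|1+\bar w\tilde h\|_2^2 .
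\end{align*}
Young's inequality gives $\|K*\tilde h\|_6\le\|K\|_2\|h\|_{3/2}$, and $w_*\|\tilde h\|_2\to0$. Hence
\begin{equation}\label{var}
\mathrm{Var}\,U\le C(1+I)\|a\|^2 .
\end{equation}

(a) Split the mean at $n=\ell$. By (\ref{fourier}), the Cauchy--Schwarz inequality and Lemma \ref{quantile},
\[
EU\le s_Ta_*(\log\ell+C)+Cs_T\|a\|\ell^{-1/2}\le(c_0+o(1))\chi_{\alpha_T}(a).
\]
By (\ref{var}) and Lemma \ref{quantile}, $\mathrm{Var}\,U=o(\chi_{\alpha_T}(a)^2)$. Chebyshev's inequality shows that the power tends to zero.

(b) The Chernoff bound for the gamma distribution gives $\chi_{\alpha_T}(a)\le\ell+\sqrt{2m\ell}\sim\ell$. On the other hand $EU\sim s_T\log m\sim c_0\ell$, and $\mathrm{Var}\,U=o(\ell^2)$ by (\ref{var}). So the power tends to one.
\end{proof}

\subsection{Searches: detection above the threshold}

We prove the first assertion of Theorem \ref{search}. Choose $0<\epsilon<1/4$ with $s(1-\epsilon)(1-2\epsilon)>s_k+\kappa$. Let $h_m$ be the Fourier partial sum of $h$ of order $m=\lfloor T^{1-\epsilon}\rfloor$, and put
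\[
S(\omega)=\sum_jw(z_j)h_m(\phi_\omega(t_j/T)),\qquad v=I\|h_m\|_2^2\sim2s(1-\epsilon)\log T .
\]
Take a grid of mesh $1/T$ in the unknown coordinates $\omega_0,\ldots,\omega_k$. The range of $\omega_i$ has length of order $T^i$, so the grid has $O(T^{s_k})$ points. Reject if $S>(1-\epsilon)v$ at some grid point.

By (\ref{fourier}), $\|h_m\|_\infty\le Cm^{1/2}$, $\|h_m'\|_2\le Cm$ and $\|h_m'\|_\infty\le Cm^{3/2}$. Define $q>2$ by $1/q=1/2-\epsilon/4$, and let $q'<2$ be its conjugate. Interpolation between $L^2$ and $L^\infty$ gives
\[
\|h_m\|_q\le Cm^{\epsilon/4}\log m,\qquad\|h_m'\|_q\le Cm^{1+\epsilon/4}.
\]

Under $P_0$, the near uniformity of the phases shows that $S(\omega)$ has mean $O(\theta\|h_m\|_1)=o(1)$ and variance $(1+o(1))v$. Its jumps are $O(T^{-\epsilon/2})$, so $\log E_0e^{S(\omega)}=(\frac12+o(1))v$, uniformly in $\omega$. By Markov's inequality the level is at most
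\[
T^{s_k-s(1-\epsilon)(1-2\epsilon)+o(1)},
\]
which is eventually below $\alpha_T$.

Under the alternative $\omega$, let $\omega'$ be a nearest grid point, so that $|\phi_{\omega'}-\phi_\omega|\le3/T$. The mean of $S(\omega')$ is $o(1)+I\int h_m(\phi_{\omega'})h(\phi_\omega)\,dx$. We have
\[
|h_m(\phi_{\omega'})-h_m(\phi_\omega)|\le\int_{|y|\le3/T}|h_m'(\phi_\omega+y)|\,dy .
\]
By H\"older's inequality, replacing $\omega'$ by $\omega$ therefore changes the mean by at most $CT^{-1}\|h_m'\|_q\|h\|_{q'}+o(1)=o(1)$. Also $I\int h_m(\phi_\omega)h(\phi_\omega)\,dx=v+O(m^{1/2}/T)$. So the mean is $v+o(1)$. The variance exceeds its null value by at most $Cw_*\|h_m\|_\infty\|h_m\|_q\|h\|_{q'}=o(1)$. By Chebyshev's inequality the power tends to one, uniformly in $\omega$. \qed

\subsection{Searches: the lower bound}

Suppose now that $s<s_k+\kappa$. Fix a small $\epsilon>0$, a large integer $d$ and $p\in(1,2)$, all to be chosen at the end. Constants may depend on them. By (\ref{TV}) we may replace $h$ by its Fej\'er mean of order $m=\lceil T^{1+\epsilon}\rceil$. We construct a prior under which the covariance (\ref{R}) is bounded by that of a field on a tree. The main difficulty is that harmonics of different trial frequencies can coincide.

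\emph{The prior.} Let $\Delta=T^\epsilon$. For $k\ge1$, consider the integer vectors $(\omega_1,\ldots,\omega_k)$ in the parameter range, at distance at least one from its boundary. There are at least $cT^{k(k+1)/2}$ of them. Call two of them \emph{linked} if there are integers $n,n'$ with
\[
1\le|n|,|n'|\le C_1\Delta,\qquad\max_{1\le i\le k}|n\omega_i-n'\omega_i'|\le C_1\Delta,
\]
where $C_1$ is a large constant. Each vector is linked to $O(\Delta^{2+k})$ others. A greedy choice thus gives
\begin{equation}\label{M}
M\ge cT^{k(k+1)/2-4\epsilon}
\end{equation}
vectors, no two of them linked. With $\omega_0=0$, we call these the centers. For $k=0$ take the single center $\omega_0=0$, so that (\ref{M}) again holds.

Let $J=\lceil\log T/\log2d\rceil$. Around each center place the \emph{cluster} of points
\[
\text{center}+T^{-2\epsilon}\sum_{j=1}^J(2d)^{-j}y_j,\qquad y_j\in\{0,\ldots,d-1\}^{k+1}.
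\]
The prior is uniform on the union of the clusters. In the maximum norm, a cluster has diameter at most $T^{-2\epsilon}$. Two of its points that share exactly $j<J$ leading digits are at least $\frac12T^{-2\epsilon}(2d)^{-j-1}$ apart.

\emph{Distant harmonics.} Expand (\ref{R}) as
\[
R(\omega,\omega')=I\sum_{0<|n|,|n'|\le m}\tilde\gamma_n\overline{\tilde\gamma_{n'}}\,\Psi(n,n'),\qquad
\Psi(n,n')=\int_0^1e(n\phi_\omega-n'\phi_{\omega'})\,dx .
\]
For $k=0$, $\Psi$ vanishes unless $n=n'$. For $k=1,2$, van der Corput's first and second derivative tests give
\[
|\Psi(n,n')|\le C\min(1,D^{-1/k}),\qquad D=D(n,n')=\max_{1\le i\le k}|n\omega_i-n'\omega_i'| .
\]
Put $r=\omega_k/\omega_k'$, which is bounded above and away from zero. If $|nr-n'|\ge\frac12$, then $D\ge cT^k|nr-n'|$, and so $|\Psi|\le CT^{-1}|nr-n'|^{-1/2}$. By the Cauchy--Schwarz inequality in $n'$, all such terms together contribute at most
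\[
\frac CT\sum_n|n|^{-1/2}\sum_{n':\,|nr-n'|\ge1/2}|n'|^{-1/2}|nr-n'|^{-1/2}\le\frac{C\sqrt m\log m}{T}=o(1).
\]
Each $n$ has at most one remaining $n'$, which we call its partner. The partner has $|n'|\ge c|n|$, so its term is at most $C|\Psi|/|n|$.

\emph{Different clusters.} Call $n$ resonant if it has a partner and $D(n,n')\le\Delta$. The nonresonant terms contribute $O(\Delta^{-1/2}\log m)$. Count $0$ as resonant, with partner $0$.

Suppose that two resonant values differ by $n$, where $0<|n|\le\Delta$, and let $n'$ be the difference of their partners. Then $D(n,n')\le2\Delta$ and $|n'|\le C\Delta$. Moreover $n'\ne0$, since $\omega_k>2\Delta$. Replacing $\omega,\omega'$ by their centers changes $D$ by $O(\Delta)$. If $C_1$ is large enough, the two centers are then linked, which is a contradiction.

The resonant values are thus more than $\Delta$ apart from each other and from zero, and they contribute $O(\Delta^{-1}\log m)$. It follows that $R\le\eta$ for all pairs in different clusters, for some $\eta=\eta_T>0$ tending to zero.

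\emph{The same cluster.} Here $m|r-1|=O(T^{-\epsilon})$ for $k\ge1$, so the partner of $n$ is $n$. For each $k$, therefore,
\[
R(\omega,\omega')=o(1)+\int_0^1\tilde R(\phi_\omega-\phi_{\omega'})\,dx,\qquad
\tilde R(y)=2I\sum_{n=1}^m|\tilde\gamma_n|^2\cos2\pi ny .
\]
Summation by parts expresses $\tilde R/2I$ as a convex combination of zero and the partial sums in (\ref{fourier}). For $j\le m$ and small $|y|$ we have $\sum_{n\le j}n^{-1}\cos2\pi ny\le\log\min(m,1/|y|)+C$. Hence $\tilde R(y)\le2s\log\min(m,1/|y|)+C$.

For a polynomial $P$ of degree at most two, with largest coefficient $\|P\|$ in modulus, factoring shows that $\int_0^1\log|P|\ge\log\|P\|-C$. Consequently
\[
R(\omega,\omega')\le2s\log\min(m,1/|\omega-\omega'|)+C .
\]
If the two points share exactly $j$ leading digits, $0\le j\le J$, this is at most
\[
v_j=2s(2\epsilon\log T+j\log2d)+C .
\]

\emph{Comparison with a tree.} Regard the points of the prior as the leaves of a tree that branches first by cluster and then by digit. Attach independent centered normal variables to its vertices, with variance $\eta$ at the root, $v_0-\eta$ at each cluster, and $v_j-v_{j-1}$ at the $j$th digit. Let $X'(\omega)$ be the sum along the path to $\omega$. Its covariance is at least $R$ everywhere. If $L$ is the likelihood ratio averaged over the prior, Lemma \ref{compare} and (\ref{kahane}) give
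\[
E_0L^p\le(1+o(1))\,EZ(X')^p .
\]

We bound the right side by the usual size-biasing argument for cascades, which goes back to Kahane and Peyri\`ere (1976). Put $u=p-1$ and fix a leaf $\omega$. By symmetry $EZ(X')^p=E_\omega Z(X')^u$, where $E_\omega$ refers to the law tilted by $\exp(X'(\omega)-v_J/2)$. Under this law the sum $G_j$ along the path to $\omega$, as far as digit $j$, is $N(v_j,v_j)$. The root variable $G$ is $N(\eta,\eta)$, and the variables off the path are unaffected. Group the leaves by the vertex at which they leave the path. This gives
\[
E_\omega\big(Z(X')\mid\text{path}\big)\le e^{G-\eta/2}+\sum_{j=0}^J\frac{e^{G_j-v_j/2}}{Md^{(k+1)j}} .
\]
Since $x^u$ is concave and subadditive,
\[
EZ(X')^p\le e^{c_p\eta}+\sum_{j=0}^J\Big(\frac{e^{pv_j/2}}{Md^{(k+1)j}}\Big)^u .
\]
The terms of the sum are geometric in $j$, so the largest is the first or the last. By (\ref{M}), these are at most $CT^{u\lambda_0}$ and $CT^{u\lambda_1}$ respectively, where
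\[
\lambda_0=-\frac{k(k+1)}2+(4+2ps)\epsilon,\qquad
\lambda_1=\lambda_0+ps-(k+1)\frac{\log d}{\log2d}.
\]
As $\epsilon\to0$, $p\to1$ and $d\to\infty$, these exponents tend to $-k(k+1)/2$ and $s-s_k$. Both limits are less than $\kappa$. We can therefore fix $\epsilon$, $p$ and $d$ so that
\[
E_0L^p\le1+o(1)+T^{u(\kappa-c)} .
\]

If $\kappa=0$, then $E_0L^p\to1$ while $E_0L=1$. By strict convexity $L\to1$ in $L^1$, and the average power of any level $\alpha_T$ test is at most $\alpha_T+o(1)$. If $\kappa>0$, H\"older's inequality bounds the average power by $(\alpha_T^uE_0L^p)^{1/p}$, which tends to zero. The least power is no greater than the average power, and Theorem \ref{search} follows. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Beran, R. J. (1969). Asymptotic theory of a class of tests for uniformity of a circular distribution. \emph{Ann. Math. Statist.} 40, 1196.

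Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.} 22, no.~27.

Bickel, P., Kleijn, B., and Rice, J. (2008). Event weighted tests for detecting periodicity in photon arrival times. \emph{ApJ} 685, 384. arXiv:0706.4108.

Bruel, P. (2019). Extending the event-weighted pulsation search to very faint gamma-ray sources. \emph{A\&A} 622, A108. arXiv:1812.06681.

Buccheri, R., et al. (1983). \emph{A\&A} 128, 245.

Chan, H. P., and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 409. arXiv:1107.4344.

Dachian, S. (2011). Estimation of the location of a 0-type or $\infty$-type singularity by Poisson observations. \emph{Statistics} 45, 509. arXiv:math/0611043.

de Jager, O. C., Raubenheimer, B. C., and Swanepoel, J. W. H. (1989). \emph{A\&A} 221, 180.

Dyks, J., and Rudak, B. (2003). Two-pole caustic model for high-energy light curves of pulsars. \emph{ApJ} 598, 1201.

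Fyodorov, Y. V., and Bouchaud, J.-P. (2008). \emph{J. Phys. A} 41, 372001.

Gregory, P. C., and Loredo, T. J. (1992). \emph{ApJ} 398, 146.

Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261.

Guo, D., Shamai, S., and Verd\'u, S. (2008). Mutual information and conditional mean estimation in Poisson channels. \emph{IEEE Trans. Inform. Theory} 54, 1837.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105.

Kahane, J.-P., and Peyri\`ere, J. (1976). Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.} 22, 131.

Kerr, M. (2011). Improving sensitivity to weak pulsations with photon probability weighting. \emph{ApJ} 732, 38. arXiv:1103.2128.

Lambert, G., Ostrovsky, D., and Simm, N. (2018). Subcritical multiplicative chaos for regularized counting statistics from random matrix theory. \emph{Comm. Math. Phys.} 360, 1. arXiv:1612.02367.

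Morini, M. (1983). \emph{MNRAS} 202, 495.

Remy, G. (2020). The Fyodorov--Bouchaud formula and Liouville conformal field theory. \emph{Duke Math. J.} 169, 177. arXiv:1710.06897.

Shamov, A. (2016). On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270, 3224. arXiv:1407.4418.

\endgroup
\end{document}
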